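# Budgeted Data Exchange for Loop Closure Detection: Optimal Guarantees at Curvature $e/(e+1)$ and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that map an environment together must transmit observations to verify potential loop closures. Tian et al. model the choice of observations as maximizing a monotone submodular function of the edges covered by a budgeted set of vertices, and obtain the approximation factor $1-1/e$. We improve this factor whenever the edge objective has curvature $c<1$, as all three of their objectives do. For $c\ge e/(e+1)$, our randomized polynomial-time algorithm attains $1-c/e-\varepsilon$, which is optimal in the value-oracle model. For smaller $c$ it attains an explicit factor between $e/(e+1)$ and $0.92$, up to $\varepsilon$; we do not show that this factor is optimal. The point $e/(e+1)$ is a sharp transition: assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time factor on general exchange graphs is strictly below $1-c/e$ for every smaller $c$.

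## I. Introduction

In collaborative SLAM, two robots can verify a potential loop closure only after one of them has sent its observation to the other. When communication is scarce, the team must choose which observations to send. Tian, Khosoussi, Giamou, How and Kelly [1] show that a monotone submodular objective on loop closures induces a monotone submodular objective on observations. Their reduction gives the factor $1-1/e$.

No larger constant holds for all such objectives, so a better guarantee must depend on the objective. The standard parameter is the *curvature* $c\in[0,1]$, the largest fraction of a loop closure's value that other loop closures can make redundant. For an ordinary knapsack constraint, the optimal factor is $1-c/e$ [7, 8]. That result does not pass through the reduction of [1], because the induced objective always has curvature one. The obstacle is real: at $c=0$, data exchange is still hard to approximate.

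We determine exactly when $1-c/e$ can be recovered, subject to standard hardness assumptions. Let $c^*=e/(e+1)\approx0.731$.

- For $c\ge c^*$ and arbitrary observation sizes, we obtain the optimal factor $1-c/e-\varepsilon$. For every $0<c<1$, our factor exceeds the earlier ones described in Section II (Theorem 1).
- For $c<c^*$, the factor $1-c/e$ cannot be approached in polynomial time on general exchange graphs, assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\ne\mathrm{RP}$ (Theorem 2).

The transition comes from two competing effects. Suppose each observation is sent independently with a small probability $s$. Some loop closures are then covered twice, which lowers the factor by about $(1-c)s/2$. Meanwhile, the usual $1/e$ loss on the nonlinear part shrinks, which raises the factor by about $cs/(2e)$. The effects balance at $c^*$. Our algorithm realizes this trade-off edge by edge, for arbitrary probabilities.

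*Notation.* We write $\bar c=1-c$, $t_+=\max\{t,0\}$ and $h(v\mid S)=h(S\cup\{v\})-h(S)$. Edges are denoted by $j$, and $e$ is Euler's number. The random set $R(x)$ contains each vertex $v$ independently with probability $x_v$.

## II. Related Work

Giamou et al. [2] introduced exchange graphs. The budgeted problem is from [1], where the factor $1-1/e$ follows by reduction to [4, 5]. Tian, Khosoussi and How [3] add verification budgets and per-robot budgets, with factors of at most $1-1/e$. We do not treat verification budgets.

Curvature is due to Conforti and Cornuéjols [6]. Sviridenko, Vondrák and Ward [7] obtain the optimal factor $1-c/e$ over a matroid, and Yoshida [8] obtains it for a knapsack. We follow [7] in splitting off a modular part of the objective.

With $c=0$ and unit sizes, our problem is edge-weighted maximum $k$-vertex cover, abbreviated Max-VC. Manurangsi [9, Corollary 3], using [10], gives a polynomial-time $0.92$-approximation, which supersedes the factors $3/4$ and $8/9$ quoted in [1]. Austrin and Stanković [11] prove hardness under UGC at approximately $0.929$, which numerically matches the algorithm of [10]. Replacing an objective by the sum of its singleton values loses a factor of at most $1-c$. Thus the best earlier guarantee in terms of $c$ that we know is
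$$\max\{1-1/e,\ 0.92(1-c)\},\tag{1}$$
where the second term is for unit sizes.

Lemma 1 refines the exponential-clock argument of Calinescu et al. [12]. Buchbinder, Naor and Wajc [13] made that argument into an algorithm that either rounds a point or separates it from the optimum. We use the same principle, implemented by online gradient ascent [14]. The function $1-(1-s)^{1/s}$ already appears in measured continuous greedy [15]. Our bound applies it to each coordinate separately, so that it can offset double coverage. The final rounding is pipage rounding [16].

Our hardness proof combines a standard Unique Games graph, as in [11, 17], with a smoothed hidden objective in the manner of Vondrák [18]. Dobzinski and Vondrák [19] earlier used list decoding to connect oracle hardness with computational hardness.

## III. Problem Formulation

### A. Data Exchange under a Budget

An *exchange graph* is a simple graph $(V,E)$ whose vertices are observations and whose edges are potential loop closures. Vertex $v$ has size $w(v)>0$. Broadcasting $S\subseteq V$ costs $w(S)=\sum_{v\in S}w(v)$. It lets the team verify $\mathsf{edges}(S)$, the set of edges with an end in $S$.

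The objective $f:2^E\to\mathbb R_{\ge0}$ is normalized, monotone and submodular (NMS), and is given by a value oracle. For any function $h$ on edge sets, put $\hat h(S)=h(\mathsf{edges}(S))$. The problem is
$$\mathrm{OPT}=\max\{\hat f(S): w(S)\le b\}.\tag{P}$$

If $h$ is NMS, so is $\hat h$ [1, Theorem 1]. Problem (P) has the same optimum as maximizing $f$ over edge sets that have a vertex cover of size at most $b$, where size is measured by $w$ [1, Lemma 1]. Our results apply to both formulations. An algorithm must always return a feasible solution, and its factor is measured in expectation.

### B. Objective Function

**Definition 1 (Curvature).** Let $f_j=f(\{j\})$. The function $f$ has curvature at most $c$ if $f(j\mid A)\ge\bar c f_j$ whenever $j\notin A$.

The least such $c$ can be computed with $2|E|+1$ queries, since the worst case is $A=E\setminus\{j\}$. Note that $\hat f(v\mid V\setminus\{v\})=0$ for all $v$. Hence $\hat f$ has curvature one for every nonzero $f$.

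**Remark 1.** All three objectives of [1] have $c<1$. The expected number of loop closures has $c=0$. The D-criterion has the form
$$f(A)=\log\det\mathbf M_A-\log\det\mathbf M,\qquad \mathbf M_A=\mathbf M+\sum_{j\in A}\mathbf M_j,$$
with $\mathbf M\succ0$ and $\mathbf M_j\succeq0$. Choose $\Lambda\ge1$ with $\mathbf M_E\preceq\Lambda\mathbf M$. For $j\notin A$, concavity of the logarithm gives
$$f(j\mid A)\ge\log\det\big(\mathbf I+\Lambda^{-1}\mathbf M_j^{1/2}\mathbf M^{-1}\mathbf M_j^{1/2}\big)\ge f_j/\Lambda .$$
So $c\le1-1/\Lambda$. By the matrix-tree theorem, tree-connectivity is a positive combination of two such functions when the initial pose graph is connected, as [1] assumes.

## IV. Algorithm and Theoretical Guarantees

Let $\gamma\in(0,(e+1)/4]$ be a factor achievable for Max-VC in randomized polynomial time. Since $(e+1)/4>0.9295$, we may take $\gamma=0.92$ by [9]. Define
$$a=1-\frac{\max\{c,c^*\}}e,\qquad D=\frac{(\bar c-c/e)_+}4 .$$
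For $c\ge c^*$ we have $D=0$, and we set $\lambda=\pi=0$. For $c<c^*$ we have $a=c^*$, and we set
$$\lambda=\frac{\gamma\bar c}{1-4\gamma c/(e+1)},\qquad \pi=\frac D{D+\gamma c\lambda}.$$
In both cases $\lambda,\pi\in[0,1]$.

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time $(\alpha-\varepsilon)$-approximation for (P), for arbitrary sizes and any NMS objective of curvature at most $c$, where*
$$\alpha=(1-\pi)a+\pi\lambda=\begin{cases}1-c/e,&c\ge c^*,\\[4pt] \dfrac{\lambda(D+\gamma c\,c^*)}{D+\gamma c\lambda},&c<c^*.\end{cases}$$

The parameters satisfy two identities:
$$\pi\gamma c\lambda=(1-\pi)D,\qquad \alpha=(1-\pi)(1-c/e)+\pi\gamma\bar c.\tag{2}$$
Only the second, for $c<c^*$, needs checking. It follows from
$$(1-\pi)\Big(1-\frac ce-a\Big)=\frac{4(1-\pi)D}{e+1}=\frac{4\pi\gamma c\lambda}{e+1}=\pi(\lambda-\gamma\bar c).$$

Take $\gamma=0.92$ and $0<c<c^*$. Then $\lambda>0.89$, so $\alpha\ge c^*$, and (2) gives $\alpha>0.92\bar c$. Hence $\alpha$ exceeds (1) for every $0<c<1$.

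**Table I.** Approximate factors for $\gamma=0.92$, with $\varepsilon$ omitted. The last row comes from Theorem 2 and, at $c=0$, from [11]. Its first three entries assume UGC and $\mathrm{NP}\neq\mathrm{RP}$.

| Curvature $c$ | 0 | 0.2 | 0.4 | 0.6 | $c^*$ | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| Earlier bound (1) | 0.920 | 0.736 | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Theorem 1 | 0.920 | 0.828 | 0.777 | 0.745 | 0.731 | 0.706 | 0.669 |
| Upper bound | 0.929 | 0.893 | 0.842 | 0.779 | 0.731 | 0.706 | 0.669 |

### A. Approximation Algorithm

The pseudocode and proofs are in the appendix. Define
$$g(A)=f(A)-\bar c\sum_{j\in A}f_j.$$
By Definition 1, $g$ is NMS, and $g(\{j\})=cf_j$. An edge $j=uv$ is covered by $R(x)$ with probability $y_j(x)=x_u+x_v-x_ux_v$. Therefore
$$F(x):=\mathbb E\,\hat f(R(x))=\mathbb E\,\hat g(R(x))+\bar c\sum_jf_jy_j(x).\tag{3}$$

Let $\beta(s)=1-(1-s)^{1/s}$, with $\beta(0)=1-1/e$. Our first lemma lets us aim for a factor above $1-1/e$, at a price that is charged to individual vertices.

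**Lemma 1.** *Given $x\in[0,1]^V$ and $a\in(0,1)$, one can efficiently sample a set $P\subseteq V$ such that every NMS function $h$ on $V$ satisfies*
$$\mathbb E\,h(R(x))\ge a\,\mathbb E\Big[h(P)+\sum_vx_vh(v\mid P)\Big]-\sum_vx_v\,h(\{v\})\,(a-\beta(x_v))_+ .$$

The modular part of each edge can pay the charges at both of its ends. The shortfall is a quadratic term, which vanishes for $c\ge c^*$.

**Lemma 2.** *Let $a$ and $D$ be as defined before Theorem 1. For $s,t\in[0,1]$ and $0\le z\le\min\{1,s+t\}$,*
$$\bar c(s+t-st)-cs(a-\beta(s))_+-ct(a-\beta(t))_+\ \ge\ (1-c/e-ca)z-Dz^2 .$$

To handle unequal sizes, we enumerate *seeds*: feasible sets $S_0$ of at most $\lceil1/\varepsilon\rceil$ vertices. For each seed define
$$\begin{aligned}
U&=\{v\notin S_0:\ w(v)\le b-w(S_0),\ \hat f(v\mid S_0)\le\varepsilon\hat f(S_0)\},\\
X&=\{x\in[0,1]^V:\ \langle w,x\rangle\le b,\ x=1\text{ on }S_0,\ x=0\text{ outside }S_0\cup U\},\\
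K&=\{(x,z)\in X\times[0,1]^E:\ z_{uv}\le x_u+x_v\text{ for all }uv\in E\}.
\end{aligned}$$
When $D>0$, we cancel the quadratic term with a second candidate solution, obtained from Max-VC.

**Lemma 3.** *Suppose Max-VC has a randomized polynomial-time approximation with a constant factor strictly above $\gamma$. Given $\mu\in\mathbb R^E_{\ge0}$, one can compute in polynomial time a random $p\in X$ such that*
$$\mathbb E\langle\mu,y(p)\rangle\ge\gamma\sum_{j\in\mathsf{edges}(S)}\mu_j\qquad\text{whenever }\mathbf 1_S\in X.$$

At a point $\xi=(x,z)\in K$, sample $P$ by Lemma 1. Compute $p$ by Lemma 3 with the weights $\mu_j=f_j(\bar c+c\lambda z_j)$; if $\pi=0$, simply take $p=x$. Define $d\in\mathbb R^V\times\mathbb R^E$ by
$$d_v=(1-\pi)a\,\hat g(v\mid P),\qquad d_j=\alpha\bar cf_j+\pi\big[c\lambda f_j(1-y_j(p))-\gamma\mu_j\big].\tag{4}$$

**Lemma 4.** *Assume the hypothesis of Lemma 3 if $\pi>0$. Let $\mathbf 1_O\in X$ and $\xi^*=(\mathbf 1_O,\mathbf 1_{\mathsf{edges}(O)})$. For every $\xi\in K$,*
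$$\mathbb E\big[(1-\pi)F(x)+\pi F(p)+\langle d,\xi^*-\xi\rangle\big]\ge\alpha\hat f(O).$$

Thus, in expectation, either the two candidates are good or $d$ points toward the optimum. The algorithm takes projected steps along $d$ and rounds the candidate of a random step.

### B. Computational Complexity

Let $N=|V|+|E|$. There are $|V|^{O(1/\varepsilon)}$ seeds, each with $O(N^4/\varepsilon^2)$ steps. A step uses $O(|V|)$ queries, one convex quadratic program and, if $c<c^*$, one call to Max-VC. We describe the algorithm in real arithmetic; errors enter the analysis additively, so inverse-polynomial precision suffices. The method is polynomial but much slower than the greedy algorithm of [1].

### C. Certifying Optimality and the Transition

Fix an integer $k\ge2$, and let $\Phi$ be the standard normal distribution function. Let $\Gamma(m)$ be the probability that two standard normal variables with correlation $-1/(2k-1)$ are both at most $\Phi^{-1}(m)$. Put
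$$q_k=\frac1k-\Gamma\Big(\frac1{2k}\Big),\qquad \bar\alpha_k(c)=\bar c\,kq_k+c\big(1-(1-q_k)^k\big).$$

**Theorem 2.** *Fix $c\in[0,1]$ and $\varepsilon>0$. Consider unit sizes and NMS objectives of curvature at most $c$.*

1. *No algorithm with polynomially many queries has factor $1-c/e+\varepsilon$, even when the exchange graph is a matching.*
2. *Assume UGC and $\mathrm{NP}\ne\mathrm{RP}$. For each $k\ge2$, no randomized polynomial-time algorithm has factor $\bar\alpha_k(c)+\varepsilon$ on general exchange graphs.*
3. *As $k\to\infty$,*
$$\bar\alpha_k(c)=1-\frac ce-\frac{\bar c-c/e}{4k}+O\Big(\frac{\log k}{k^2}\Big).$$
*In particular, if $c<c^*$, then $\bar\alpha_k(c)<1-c/e$ for large $k$.*

Part 1 is the known bound of [7], and follows here from the construction for Part 2. Part 2 places no bound on the number of robots. A proof of UGC has been announced in a recent preprint [20]; we keep it as an explicit hypothesis.

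## V. Conclusion & Future Work

The optimal factor for budgeted data exchange is $1-c/e$ when $c\ge e/(e+1)$. Under the stated hardness assumptions, this formula fails at every smaller curvature. In that lower range our algorithm improves on (1) for $c>0$, but the exact threshold remains open. Our upper bounds concern general NMS objectives, so the particular objectives of SLAM may allow better factors. Whether the transition moves when there are only two robots is also open.

## References

[1] Y. Tian, K. Khosoussi, M. Giamou, J. P. How, J. Kelly. Near-optimal budgeted data exchange for distributed loop closure detection. arXiv:1806.00188.

[2] M. Giamou, K. Khosoussi, J. P. How. Talk resource-efficiently to me: Optimal communication planning for distributed loop closure detection. ICRA, 2018.

[3] Y. Tian, K. Khosoussi, J. P. How. A resource-aware approach to collaborative loop closure detection with provable performance guarantees. arXiv:1907.04904.

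[4] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.*, 1978.

[5] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.

[6] M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.

[7] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[8] Y. Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. arXiv:1607.04527.

[9] P. Manurangsi. A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792.

[10] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

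[11] P. Austrin, A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. arXiv:1907.04165.

[12] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.

[13] N. Buchbinder, J. Naor, D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[15] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[16] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[17] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. arXiv:cs/0504062.

[18] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

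[19] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC, 2012.

[20] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[21] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

## Appendix

**Algorithm 1.**

1. Delete every edge whose ends both have size above $b$. Let $f_{\max}$ be the largest remaining $f_j$, so that $f_{\max}\le\mathrm{OPT}$. If no edge of positive value remains, return $\varnothing$.
2. Set $T=\lceil N^4/\varepsilon^2\rceil$ and $\eta=1/(Nf_{\max}\sqrt T)$.
3. For each seed $S_0$:
   - Start from $\xi_1=(\mathbf 1_{S_0},0)$.
   - For $i=1,\dots,T$, compute $p_i$ and $d_i$ at $\xi_i=(x_i,z_i)$ as in (4). Let $\xi_{i+1}$ be the Euclidean projection of $\xi_i+\eta d_i$ onto $K$.
   - Pick $i\in\{1,\dots,T\}$ uniformly. Set $x=p_i$ with probability $\pi$, and $x=x_i$ otherwise.
   - While $x$ has two fractional coordinates $u,v$, consider the maximal segment in $[0,1]^V$ through $x$ with direction $\mathbf 1_u/w(u)-\mathbf 1_v/w(v)$. Move to a random endpoint of this segment, chosen so that the mean is $x$.
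   - Record $S=\{v:x_v=1\}$.
4. Return the best recorded $S$, together with $\mathsf{edges}(S)$.

### A. Proofs

**Proof of Theorem 1.** On $0\le c\le c^*$, the factor $\alpha$ is continuous in $\gamma$, uniformly in $c$. At a cost of $\varepsilon$, we may therefore decrease $\gamma$ slightly so that Lemma 3 applies.

Let $O$ be optimal. If $|O|\le\lceil1/\varepsilon\rceil$, consider the seed $S_0=O$. Otherwise, order $O$ greedily by marginal value and let $S_0$ consist of the first $\lceil1/\varepsilon\rceil$ vertices. For a later vertex $v$, the gain $\hat f(v\mid S_0)$ is at most each gain in this prefix, hence at most $\varepsilon\hat f(S_0)$. In both cases $\mathbf 1_O\in X$, so $\xi^*\in K$.

Each coordinate of $d_i$ has absolute value at most $Nf_{\max}$. Projection onto $K$ does not increase the distance to $\xi^*$, so
$$\|\xi_{i+1}-\xi^*\|^2\le\|\xi_i-\xi^*\|^2-2\eta\langle d_i,\xi^*-\xi_i\rangle+\eta^2N^3f_{\max}^2 .$$
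Summing and using $\|\xi_1-\xi^*\|^2\le N$ gives
$$\frac1T\sum_i\langle d_i,\xi^*-\xi_i\rangle\le\frac{N^2f_{\max}}{\sqrt T}\le\varepsilon\,\mathrm{OPT}.$$
Apply Lemma 4 conditionally on each $\xi_i$ and average over $i$. The point chosen for rounding satisfies $\mathbb EF(x)\ge(\alpha-\varepsilon)\mathrm{OPT}$.

The function $F$ is multilinear with nonpositive mixed second derivatives, so it is convex along each rounding segment. Each move therefore stays in $X$ and does not decrease $\mathbb EF$. At the end, at most one coordinate $v\in U$ is fractional. Dropping it loses at most $\hat f(v\mid S_0)\le\varepsilon\,\mathrm{OPT}$. The recorded set is always feasible, and rescaling $\varepsilon$ completes the proof. ∎

**Proof of Lemma 1.** Let $\tau=-\ln(1-a)$. Define $\tau_v\in[1,\infty]$ by $e^{-\tau_v}=1-\beta(x_v)$, so that $1-e^{-x_v\tau_v}=x_v$. For $s\in[0,\tau]$ put
$$x_v(s)=1-\exp\big(-x_v(\min\{\tau_v,\tau\}-s)_+\big),$$
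and let $R_s=R(x(s))$ and $\phi(s)=\mathbb E\,h(R_s)$. Then $x(0)\le x$ and $x(\tau)=0$. To sample $P$, draw $s\in[0,\tau]$ with density $e^{-s}/a$ and take $P=R_s$.

The multilinear extension $H(u)=\mathbb E\,h(R(u))$ satisfies $(1-u_v)\partial_vH(u)=\mathbb E\,h(v\mid R(u))$. Hence, apart from finitely many $s$,
$$-\phi'(s)=\sum_{v:\tau_v>s}x_v\,\mathbb E\,h(v\mid R_s).$$
Since $h(v\mid R_s)\le h(\{v\})$,
$$\phi(s)-\phi'(s)\ge\mathbb E\Big[h(R_s)+\sum_vx_vh(v\mid R_s)\Big]-\sum_{v:\tau_v\le s}x_vh(\{v\}).$$

Multiply by $e^{-s}$ and integrate over $[0,\tau]$. The left side becomes $\phi(0)$, which is at most $\mathbb E\,h(R(x))$. The first term on the right becomes the required expectation over $P$, multiplied by $a$. In the last sum, vertex $v$ receives the coefficient $(e^{-\tau_v}-e^{-\tau})_+=(a-\beta(x_v))_+$. ∎

**Proof of Lemma 2.** Put
$$\kappa=c/e,\qquad m^*=\frac2{e+1},\qquad m=2(1-\max\{c,c^*\})\le m^*,$$
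so that $a=1-1/e+m/(2e)$. For $0<s<1$,
$$\frac{\ln(1-s)}s=-1-\sum_{i\ge1}\frac{s^i}{i+1}\le-1-\sum_{i\ge1}\frac{s^i}{i2^i}=-1+\ln\Big(1-\frac s2\Big).$$
Thus $\beta(s)\ge1-1/e+s/(2e)$ on $[0,1]$. The left side of the lemma is therefore at least
$$I(s,t)=\bar c(s+t-st)-\tfrac\kappa2\big[s(m-s)_++t(m-t)_+\big].$$
The right side equals $Q(z)=(\bar c-\kappa m/2)z-Dz^2$.

The function $Q$ is nondecreasing on $[0,1]$, because $\kappa m/2\le\bar c/e$ and $2D\le\bar c/2$. The function $I$ is nondecreasing in either variable while that variable lies in $[1/2,1]$, because $m<1$. Assume $s\le t$. If $s+t>1$, replace $(s,t)$ by $(s',1-s')$ with $s'=\min\{s,1/2\}$, which does not increase $I$. It therefore suffices to treat $s\le t$ and $z=s+t\le1$.

Let $B_m=s\min\{s,m\}+t\min\{t,m\}$. Since $s(m-s)_+=ms-s\min\{s,m\}$,
$$I(s,t)-Q(s+t)=\tfrac\kappa2B_m+D(s+t)^2-\bar c\,st.\tag{5}$$

We claim that $B_{m^*}\ge2st$. Note that $s\le1/2<m^*$. If $t\le m^*$, the claim is $s^2+t^2\ge2st$. If $t>m^*$, then $s\le1-t<t$, and
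$$2st-s^2\le2t(1-t)-(1-t)^2=4t-3t^2-1\le(4-2\sqrt3)\,t\le m^*t.$$
The last step uses $4-2\sqrt3<0.536<m^*$. This proves the claim.

Next, $B_m\ge(m/m^*)B_{m^*}$. Also $\kappa m/m^*\ge\min\{\kappa,\bar c\}$: for $c\le c^*$ we have $m=m^*$, and for $c\ge c^*$ we have $\kappa m/m^*=\kappa(e+1)\bar c\ge\bar c$. Finally, $D(s+t)^2\ge(\bar c-\kappa)_+st$. Hence (5) is at least
$$\big(\min\{\kappa,\bar c\}+(\bar c-\kappa)_+-\bar c\big)st=0.\qquad∎$$

**Proof of Lemma 3.** Write the available factor as $\gamma(1+\delta)$. If $U$ is empty, return $\mathbf 1_{S_0}$. Otherwise put $b'=b-w(S_0)>0$ and $M=\lceil|V|/\delta\rceil$. Edges that meet $S_0$ have $y_j=1$ throughout $X$, and edges that miss $S_0\cup U$ have $y_j=0$. Set both kinds aside.

Build a Max-VC instance with cardinality budget $M+|V|$ as follows.

- Replace each $v\in U$ by $n_v=\lceil Mw(v)/b'\rceil\le M$ copies.
- Replace an edge $j=uv$ inside $U$ by a complete bipartite graph on the copies, with edge weights $\mu_j/(n_un_v)$.
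- For an edge $j$ with exactly one end $u\in U$, attach to each copy of $u$ a pendant edge of weight $\mu_j/n_u$.

If $\mathbf 1_S\in X$, the copies of $S\cap U$ fit within the budget and cover the same remaining weight as $S$.

Run the Max-VC algorithm, and replace any selected pendant vertex by its neighbor. Let $p'_v$ be the selected fraction of the copies of $v$, with $p'=0$ outside $U$. The covered weight is exactly $\sum_j\mu_jy_j(p')$, summed over the remaining edges. Moreover,
$$\langle w,p'\rangle\le\frac{b'}M(M+|V|)\le(1+\delta)b'.$$
So $p=\mathbf 1_{S_0}+p'/(1+\delta)$ lies in $X$. On the remaining edges $y_j(p)\ge y_j(p')/(1+\delta)$, which gives the claim. ∎

**Proof of Lemma 4.** Write $\xi^*=(x^*,z^*)$ and $\theta=\hat g(O)$. Monotonicity and submodularity give
$$\hat g(P)+\sum_vx_v^*\,\hat g(v\mid P)\ge\theta,\qquad \hat g(\{v\})\le c\sum_{j\ni v}f_j.$$
Insert these into Lemma 1 with $h=\hat g$. Add the modular term of (3), and apply Lemma 2 to each edge. We obtain
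$$F(x)+a\,\mathbb E\sum_v\hat g(v\mid P)(x_v^*-x_v)\ \ge\ a\theta+\sum_jf_j\big[(1-c/e-ca)z_j-Dz_j^2\big].\tag{6}$$

Suppose $\pi>0$, and write $y=y(p)$. Every edge set $A$ satisfies $g(A)\ge\theta-c\sum_{j\notin A}f_jz_j^*$. Since $g\ge0$ and $0\le\lambda\le1$,
$$F(p)\ge\lambda\theta-c\lambda\sum_jf_j(1-y_j)z_j^*+\bar c\sum_jf_jy_j .$$
By the definition of $\mu$, this rearranges to
$$F(p)+c\lambda\sum_jf_j(1-y_j)(z_j^*-z_j)\ge\lambda\theta-c\lambda\sum_jf_jz_j+\langle\mu,y\rangle .$$
Lemma 3 gives $\mathbb E\langle\mu,y\rangle\ge\gamma\langle\mu,z\rangle+\gamma\langle\mu,z^*-z\rangle$. Therefore
$$\mathbb E\Big[F(p)+\sum_j\big(c\lambda f_j(1-y_j)-\gamma\mu_j\big)(z_j^*-z_j)\Big]\ \ge\ \lambda\theta+\sum_jf_j\big[(\gamma\bar c-c\lambda)z_j+\gamma c\lambda z_j^2\big].\tag{7}$$

Add $(1-\pi)$ times (6) and $\pi$ times (7). By (2), the quadratic terms cancel and the coefficient of $f_jz_j$ is $\alpha-c\alpha$. The right side is thus $\alpha\theta+\alpha\bar c\sum_jf_jz_j$. Adding $\alpha\bar c\sum_jf_j(z_j^*-z_j)$ to both sides gives the lemma. ∎

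The proof of Theorem 2 needs an objective that hides a valuable set of edges.

**Lemma 5.** *For every integer $k\ge2$ and every $\eta>0$, there are $\delta\in(0,1/2)$, a smooth function $\Psi$ on $[0,\frac1k+\delta]\times[0,1-\frac1k+\delta]$, and a polynomial $\psi$ with rational coefficients such that:*

- *(a) $\Psi(0,0)=0$, the first partial derivatives of $\Psi$ lie in $[0,k]$, and all its second partial derivatives are nonpositive;*
- *(b) $\Psi(y_1,y_2)=\psi(y_1+y_2)$ whenever $|y_1-(y_1+y_2)/k|\le\delta$;*
- *(c) $\Psi(1/k,0)\ge1-\eta$, and $\psi(y)\le1-(1-y)^k+\eta$ on $[0,1]$.*

**Proof of Lemma 5.** Put $y=y_1+y_2$, $r=y_1-y/k$ and
$$H_0=1-(1-y)^k,\qquad H_1=1-(1-ky_1)\Big(1-\frac{ky_2}{k-1}\Big)^{k-1}.$$
Both polynomials satisfy (a) on the box with $\delta=0$. Their values and gradients agree on the line $r=0$, so $H_1-H_0=r^2W$ for a polynomial $W$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a small rational $\omega>0$, put
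$$r_0=\frac{k-1}{k^2},\qquad\delta=r_0e^{-1/\omega}\le\omega,\qquad\chi(r)=\chi_0\big(\omega\ln(|r|/r_0)\big),$$
with $\chi(0)=0$. Then $\chi$ is smooth, vanishes on $[-\delta,\delta]$, and has $\chi(r_0)=1$. Also $|r\chi'|+|r^2\chi''|=O(\omega)$.

Let $\tilde H=H_0+\chi(r)r^2W$. In any first or second partial derivative of $\tilde H$, the terms containing $\chi'$ or $\chi''$ are $O(\omega)$. The rest is a convex combination of the corresponding derivatives of $H_0$ and $H_1$. Enlarging the box by $\delta$ changes the bounds on those derivatives by $O(\omega)$. Hence, for an integer $C$ depending only on $k$, the first derivatives of $\tilde H$ lie in $[-C\omega,k+C\omega]$ and the second derivatives are at most $C\omega$.

Set
$$\Psi=\frac{\tilde H+C\omega(3y-y^2/2)}{1+4C\omega},$$
and define $\psi$ by the same formula with $H_0$ in place of $\tilde H$. Property (a) holds because $0\le y\le2$, and (b) is immediate. Since $\tilde H(1/k,0)=1$, property (c) holds for small $\omega$. ∎

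**Proof of Theorem 2.** By continuity, we may decrease $c$ slightly and assume that it is rational. Fix $k$ and a rational $\eta>0$, and apply Lemma 5.

Let $\nu$ be a probability measure on $E$, and let $E^*\subseteq E$ satisfy $|\nu(E^*)-1/k|\le\delta$. Define
$$f(A)=\bar c\,k\,\nu(A)+c\,\Psi\big(\nu(A\cap E^*),\nu(A\setminus E^*)\big),\qquad \bar f(A)=\bar c\,k\,\nu(A)+c\,\psi(\nu(A)).$$
Both functions are NMS, by (a) and the identity $\psi(y)=\Psi(y/k,\,y-y/k)$. For both, the marginal value of a new edge $j$ lies in $[\bar ck\nu(j),\,k\nu(j)]$, so the curvature is at most $c$. By (a) and (c),
$$f(E^*)\ge1-\eta-k\,|\nu(E^*)-1/k|.\tag{8}$$

Call $A$ *balanced* if $|\nu(A\cap E^*)-\nu(A)/k|\le\delta$. Then $f(A)=\bar f(A)$ by (b). We assume that an algorithm queries its own output edge set. With the same random bits, its runs on $f$ and $\bar f$ coincide up to the first unbalanced query.

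*Part 1.* Take a matching with $kb$ edges and uniform $\nu$. Let $E^*$ be a uniformly random set of $b$ edges. By Hoeffding's inequality, any fixed set is unbalanced with probability $e^{-\Omega(b)}$. The run on $\bar f$ is independent of $E^*$, so with probability $1-o(1)$ all its queries are balanced.

In that event the output has measure at most $1/k$, and its value is at most $\bar c+c(1-(1-1/k)^k)+\eta$. By (8), $\mathrm{OPT}\ge1-\eta$. Taking $k$ large, $\eta$ small and then $b$ large proves Part 1.

*Part 2.* We use the following two statements.

- **UGC** [21], in the form of [11, Conjecture 2.7]. An instance is a regular bipartite multigraph on $\mathcal A\cup\mathcal B$, with a permutation $\sigma_{st}$ of $[L]$ on each constraint $st$. A labeling $\ell$ satisfies $st$ if $\sigma_{st}(\ell(s))=\ell(t)$. Its value is the fraction of satisfied constraints. For every $\zeta>0$ there is $L$ for which it is NP-hard to distinguish optimum value at least $1-\zeta$ (YES) from at most $\zeta$ (NO).
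- **Noise stability** [17, Theorem 3.1], for the random walk on the complete graph on $[2k]$. Let $(x,x')\in[2k]^L\times[2k]^L$ be uniform subject to $x_i\ne x_i'$ for all $i$. There are $\tau,\Delta>0$, depending only on $k$ and $\eta$, with the following property. If $h:[2k]^L\to[0,1]$ has low-degree influences $I_i^{\le\Delta}(h)<\tau$ for all $i$, then $\mathbb E\,h(x)h(x')\ge\Gamma(\mathbb Eh)-\eta$.

These influences are convex in $h$. For $h$ with values in $[0,1]$, each is at most $1$ and their sum is at most $\Delta$.

Suppose an algorithm has factor $\bar\alpha_k(c)+\varepsilon$, which is necessarily at most $1$. Choose
$$\eta<\frac{\varepsilon}{4k+6},\qquad\zeta<\min\Big\{\frac{\delta^2}{16},\ \frac\eta{2k},\ \frac{\eta\tau^2}{4\Delta}\Big\}.$$

*The graph.* The vertex set is $\mathcal B\times[2k]^L$, and the budget is a $1/(2k)$ fraction of its size. Draw $s\in\mathcal A$ uniformly, two independent uniform constraints $st$ and $st'$ at $s$, and $(x,x')$ as above. Form the edge joining $(t,x\circ\sigma_{st}^{-1})$ and $(t',x'\circ\sigma_{st'}^{-1})$. Let $\nu$ be its distribution and $E$ its support.

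Replace any loop by a pendant edge to a new vertex. Such a vertex is never more useful than its neighbor, so we ignore it below. The graph and $\bar f$ are computable in polynomial time.

*NO instances.* We claim that every feasible edge set has measure at most $q_k+2\eta$. Let $S$ be a feasible vertex set, and let $S_t$ be its indicator on $\{t\}\times[2k]^L$. Put $h_s(x)=\mathbb E_tS_t(x\circ\sigma_{st}^{-1})$, averaging over the constraints at $s$, and let $m_s=\mathbb Eh_s$. Then $\mathbb E_sm_s\le1/(2k)$ and
$$\nu(\mathsf{edges}(S))=\mathbb E_s\big[2m_s-\mathbb E\,h_s(x)h_s(x')\big].$$

With $\rho=1/(2k-1)$, we have $\Gamma'(m)=2\Phi\big(\Phi^{-1}(m)\sqrt{(1+\rho)/(1-\rho)}\big)$. Hence $2m-\Gamma(m)$ is nonnegative, nondecreasing and concave. By Jensen's inequality, $\mathbb E_s[2m_s-\Gamma(m_s)]\le q_k$.

If $\nu(\mathsf{edges}(S))>q_k+2\eta$, then at least an $\eta$ fraction of the $s$ satisfy $\mathbb E\,h_s(x)h_s(x')<\Gamma(m_s)-\eta$. Label each such $s$ by a coordinate $i$ with $I_i^{\le\Delta}(h_s)\ge\tau$. By convexity, at least a $\tau/2$ fraction of its constraints have $I^{\le\Delta}_{\sigma_{st}(i)}(S_t)\ge\tau/2$.

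Each $S_t$ has at most $2\Delta/\tau$ coordinates of influence at least $\tau/2$. Label $t$ by a random one of them, and assign all remaining labels arbitrarily. The expected value is at least $\eta\tau^2/(4\Delta)>\zeta$, a contradiction. This proves the claim.

*YES instances.* Let $\ell$ have value at least $1-\zeta$. The set $O=\{(t,x):x_{\ell(t)}=1\}$ is feasible. Put $E^*=\mathsf{edges}(O)$.

In the edge experiment, let $Z_i$ indicate that $1\in\{x_i,x_i'\}$. The $Z_i$ are independent with mean $1/k$. If $\ell$ satisfies both sampled constraints, then the edge lies in $E^*$ exactly when $Z_{\ell(s)}=1$. Thus
$$\Pr[\mathbf 1_{E^*}\ne Z_{\ell(s)}]\le2\zeta.\tag{9}$$
In particular $|\nu(E^*)-1/k|\le2\zeta\le\delta$. So $f$ is defined, and (8) gives $\mathrm{OPT}\ge1-2\eta$.

*Decoding a query.* For $A\subseteq E$, compute
$$A_{s,i}=\mathbb E[\mathbf 1_A\,(Z_i-1/k)\mid s].$$
Bessel's inequality gives $\sum_iA_{s,i}^2\le1$. Label $s$ by $i$ with probability $A_{s,i}^2$, and arbitrarily with the remaining probability. Then give each $t\in\mathcal B$ its best label. This procedure takes polynomial time and does not use $\ell$.

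Suppose $A$ is unbalanced in a YES instance. By (9), $|\mathbb E_sA_{s,\ell(s)}|>\delta-2\zeta\ge\delta/2$, and so $\mathbb E_sA_{s,\ell(s)}^2\ge\delta^2/4$. In expectation, at least this fraction of $\mathcal A$ receives its label under $\ell$. The decoded labeling therefore has expected value at least $\delta^2/4-\zeta$. Its value exceeds $\zeta$ with probability at least $\delta^2/4-2\zeta\ge\delta^2/8$.

*The test.* Run the algorithm on $\bar f$ and decode every query. Accept if a decoded labeling has value above $\zeta$, or if the output has measure above $q_k+2\eta$. Since $\bar f$ is a valid objective, the output is feasible. A NO instance is therefore never accepted.

In a YES instance, the run on $f$ returns value at least $(\bar\alpha_k+\varepsilon/2)\mathrm{OPT}$ with probability at least $\varepsilon/2$. Fix random bits for which it does. If the run on $\bar f$ makes an unbalanced query, the test accepts with probability at least $\delta^2/8$. Otherwise the two runs coincide, and the output $A$ satisfies
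$$\bar f(A)\ge\bar\alpha_k+\varepsilon/2-2\eta>\bar\alpha_k+(2k+1)\eta .$$
The function $\bar cky+c(1-(1-y)^k)$ is nondecreasing and $k$-Lipschitz on $[0,1]$, and it equals $\bar\alpha_k$ at $y=q_k$. By (c), this forces $\nu(A)>q_k+2\eta$, and the test accepts.

YES instances are thus accepted with probability at least the constant $\varepsilon\delta^2/16$. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$, which proves Part 2.

*Part 3.* Let $u=\Phi^{-1}(1/(2k))$. The derivative of the bivariate normal distribution function at $(u,u)$ with respect to the correlation $\varrho$ is
$$\frac{e^{-u^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}.$$
For $-1/3\le\varrho\le0$ this is $O(e^{-u^2})$, which is $O(k^{-2}\log k)$ by the Gaussian tail estimate. Integrating from $-1/(2k-1)$ to $0$ gives $\Gamma(1/(2k))=1/(4k^2)+O(k^{-3}\log k)$. Consequently,
$$kq_k=1-\frac1{4k}+O\Big(\frac{\log k}{k^2}\Big),\qquad(1-q_k)^k=\frac1e\Big(1-\frac1{4k}\Big)+O\Big(\frac{\log k}{k^2}\Big).$$
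Substituting into $\bar\alpha_k(c)$ proves Part 3. ∎

### B. Extension to Per-Robot Budgets

Suppose $V$ is partitioned into blocks $V_i$, and the total budget is replaced by constraints $|S\cap V_i|\le b_i$ with integers $b_i$. This model was proposed in [1] and studied in [3].

**Theorem 3.** *Under these constraints, for every fixed $\varepsilon>0$, there is a randomized polynomial-time $(1-\max\{c,c^*\}/e-\varepsilon)$-approximation for NMS objectives of curvature at most $c$.*

**Proof.** Replace $c$ by $\max\{c,c^*\}$, so that $\pi=0$ and Lemma 3 is not needed. Delete the edges that no feasible set covers. Use no seed, and let
$$X=\Big\{x\in[0,1]^V:\sum_{v\in V_i}x_v\le b_i\text{ for all }i\Big\}.$$
Lemma 4 and the gradient analysis apply unchanged. They give a random $x\in X$ with $\mathbb EF(x)\ge(1-c/e-\varepsilon)\mathrm{OPT}$.

Perform the rounding moves within each block, with unit sizes. At most one fractional coordinate remains in each block. Since $b_i$ is an integer, this coordinate can be rounded up, which does not decrease $F$. ∎
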